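# Sharp convergence conditions for DFP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan gave four conditions on the iterates under which the DFP method with Wolfe line searches converges for uniformly convex $C^2$ functions. We weaken all four, and show by examples that the new thresholds are sharp when there are at least two variables and the Wolfe constant $c_1$ is at most $1/2$. The length of the path need not be finite: it may grow like $\log k$, but no faster growth is safe. The gradient norms need not decrease: their relative increases may add up to $\frac12(1-c_2)\log k$, where $c_2$ is the curvature constant, and this factor is best possible. The same threshold holds for the sign condition on $y_k^TB_kg_k$. Finally, for nonincreasing $\eta_k\in(0,1)$, the inequality $\operatorname{tr}(B_{k+1})\geqslant(1-\eta_k)\operatorname{tr}(B_k)$ guarantees convergence if and only if $\sum(\log\eta_k)^2/k^2=\infty$.

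**Keywords:** DFP algorithm, Wolfe line search, global convergence, counterexample.

## 1 DFP algorithm

We consider the problem of minimizing a smooth function $f(x)$ over $\mathbb R^n$ by the method of Davidon [3] and Fletcher and Powell [4]. We write $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$.

**Algorithm 1.1** (*DFP*).

Step 0. Choose $x_1\in\mathbb R^n$ and a symmetric positive definite $B_1$; let $k=1$.

Step 1. Stop if $g_k=0$. Otherwise let $d_k=-H_kg_k$.

Step 2. Choose $\alpha_k>0$; let $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

Step 3. Compute
$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)+\frac{y_ky_k^T}{s_k^Ty_k},\tag{1.1}$$
increase $k$ by one and return to Step 1.

For constants $0<c_1\leqslant c_2<1$, the weak Wolfe conditions on $\alpha_k$ are
$$f(x_{k+1})\leqslant f(x_k)+c_1s_k^Tg_k,\qquad s_k^Tg_{k+1}\geqslant c_2s_k^Tg_k.\tag{1.2}$$
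The strong Wolfe conditions require in addition that $|s_k^Tg_{k+1}|\leqslant c_2|s_k^Tg_k|$.

For uniformly convex functions, Powell [7] proved that the DFP method converges when line searches are exact. Under (1.2), convergence was proved by Powell [8] for the BFGS method, and by Byrd, Nocedal and Yuan [2] for the convex Broyden family with DFP excluded. Yuan [10] obtained convergence of DFP under any one of four extra conditions, and further sufficient conditions were studied by Xu [9].

Recently Liu, Wang, Wen, Yuan and Zhang [6] showed that some extra condition is needed. For all Wolfe constants $c_1<c_2$, the method can fail on a uniformly convex function whose Hessian is Hölder continuous with any given exponent below one. They also proved convergence for $n=2$ when the Hessian is locally Lipschitz. In their basic example the steps are of order $k^{-2/3}$ and the gradient norms oscillate by amounts of order $1/k$. Thus the conditions of ref. [10] cannot be relaxed arbitrarily, but to our knowledge the exact amount of room was not known.

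This paper determines it. Put $t^+=\max\{t,0\}$ and
$$\xi_k=\frac{\|g_{k+1}\|-\|g_k\|}{\|g_k\|},\qquad \zeta_k=\frac{y_k^TB_kg_k}{g_k^TB_kg_k},\qquad \tau_k=\operatorname{tr}(B_k),\qquad L_k=\sum_{i=1}^k\|s_i\|.\tag{1.3}$$
The table lists the conditions of Theorems 2.2, 2.4, 2.1 and 2.3 of ref. [10], in that order, beside our results. In it $\eta_k\in(0,1)$ is any nonincreasing sequence.

| Condition in ref. [10] | Still sufficient | Not sufficient |
|---|---|---|
| $\xi_k\leqslant0$ | $\sum_{i\leqslant k}\xi_i^+\leqslant\frac{1-c_2}{2}\log k+O(1)$ | the same bound with any larger factor |
| $\zeta_k\leqslant0$ | $\sum_{i\leqslant k}\zeta_i^+\leqslant\frac{1-c_2}{2}\log k+O(1)$ | the same bound with any larger factor |
| $\tau_{k+1}\geqslant\tau_k$ and $\inf\alpha_k>0$ | $\tau_{k+1}\geqslant(1-\eta_k)\tau_k$, if $\sum(\log\eta_k)^2/k^2=\infty$ | the same inequality if the series converges, even with $\inf\alpha_k>0$ |
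| $\sup L_k<\infty$ | $\liminf L_k/\log k<\infty$ | $L_k\leqslant\omega_k\log k$, for any given $\omega_k\to\infty$ |

The last column is proved in sec. 3, for $n\geqslant2$ and the usual range $c_1\leqslant1/2$. The middle column is proved in sec. 2, in every dimension, under the following assumption.

**Assumption 1.1.** (i) $f$ is twice continuously differentiable, and $\nabla^2f(x)\succeq c_3I$ for all $x$, where $c_3>0$. (ii) Every step satisfies (1.2).

We only need to study runs that do not terminate. We say that a run *fails* if $x_k$ does not converge to the minimizer $x^*$. In that case $f(x_k)$ decreases to a limit $f_\infty>f(x^*)$, so $\|g_k\|$ is bounded and bounded away from zero. The letter $C$ denotes positive constants that may depend on the run, but not on iteration indices. Define
$$\gamma_k=g_k^TH_kg_k,\qquad \rho_k=\frac{s_k^Ty_k}{-s_k^Tg_k}=\frac{s_k^Ty_k}{\alpha_k\gamma_k}.$$
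The next lemma collects relations (1.8), (1.24), (1.25), (1.29), (2.9) and (2.18) of ref. [10].

**Lemma 1.1.** *Under Assumption 1.1,*
$$c_3\leqslant\frac{s_k^Ty_k}{\|s_k\|^2}\leqslant\frac{\|y_k\|^2}{s_k^Ty_k}\leqslant C,\qquad 1-c_2\leqslant\rho_k\leqslant C,\qquad\sum_{k=1}^\infty\alpha_k\gamma_k<\infty,\tag{1.4}$$
$$\operatorname{tr}(H_k)\leqslant Ck,\qquad\sum_{i=1}^k\alpha_i\geqslant k/C.\tag{1.5}$$

In particular $\|s_k\|^2$, $\|y_k\|^2$ and $\alpha_k\gamma_k$ are within constant factors of one another, and all three are summable. Since $B_ks_k=-\alpha_kg_k$, formula (1.1) can be written as
$$B_{k+1}=B_k+\frac{g_ky_k^T+y_kg_k^T}{\rho_k\gamma_k}+R_k,\qquad R_k=\Big(1+\frac{\alpha_k}{\rho_k}\Big)\frac{y_ky_k^T}{s_k^Ty_k}.\tag{1.6}$$
Hence
$$\tau_{k+1}=\tau_k+\frac{2g_k^Ty_k}{\rho_k\gamma_k}+\operatorname{tr}(R_k),\qquad0\leqslant\operatorname{tr}(R_k)\leqslant C(1+\alpha_k).\tag{1.7}$$
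The Cauchy–Schwarz inequality gives
$$(g_k^Tz)^2\leqslant\gamma_k\,z^TB_kz\quad\text{for all }z,\qquad\text{and so}\qquad \|g_k\|^2/\gamma_k\leqslant\|B_k\|\leqslant\tau_k.\tag{1.8}$$

## 2 Convergence analyses

Assumption 1.1 holds throughout this section. Let $T_k=\max_{i\leqslant k}\tau_i$. We first show that $T_k$ grows faster than $k$ in a failing run. Each of our conditions will then be shown to prevent this.

**Lemma 2.1.** *If the run fails, then*
$$\sum_{k=1}^\infty\frac{1+\alpha_k}{T_k}<\infty,\qquad\lim_{k\to\infty}\frac{T_k}{k}=\infty.\tag{2.1}$$

*Proof.* By (1.8), $\alpha_k/T_k\leqslant C\alpha_k\gamma_k$, which is summable. By (1.5), the partial sums of $\alpha_k-1/C$ are nonnegative. As $1/T_k$ is nonincreasing, summation by parts gives $\sum1/T_k\leqslant C\sum\alpha_k/T_k<\infty$. Finally, a nonincreasing summable sequence is $o(1/k)$. ∎

**Lemma 2.2.** *Suppose that the run fails. Let $\lambda_i$ denote either the trace or the Frobenius norm of $B_i$. If $b_i\geqslant0$ and*
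$$\lambda_{i+1}\leqslant(1+b_i)\lambda_i+C(1+\alpha_i)\tag{2.2}$$
*for all $i$, then $T_k\leqslant CT_j\exp(\sum_{i=j}^{k-1}b_i)$ for all $j\leqslant k$. In particular,*
$$T_k\leqslant CT_j\exp\Big(C\sum_{i=j}^{k-1}\|s_i\|\Big),\tag{2.3}$$
$$T_k\leqslant CT_j\exp\Big(\frac2{1-c_2}\sum_{i=j}^{k-1}\xi_i^+\Big),\tag{2.4}$$
*and (2.4) remains true with $\zeta_i$ in place of $\xi_i$.*

*Proof.* The number $\Lambda_i=\max_{l\leqslant i}\lambda_l$ lies between $T_i/\sqrt n$ and $T_i$. By (2.2),
$$\Lambda_{i+1}\leqslant\Lambda_i\,[1+b_i+C(1+\alpha_i)/T_i].$$
Multiplying these inequalities and using (2.1) proves the first assertion.

By (1.7) and (1.8), the trace satisfies (2.2) with $b_i=C\|s_i\|$. Because $g_i^Ty_i\leqslant\xi_i\|g_i\|^2$, it also satisfies (2.2) with $b_i=2\xi_i^+/(1-c_2)$. This gives (2.3) and (2.4).

For the last assertion let $\Delta_i=B_{i+1}-B_i-R_i$. By (1.8) we have $\|\Delta_i\|_F\leqslant C\|s_i\|\|B_i\|_F$ and $g_i^TB_ig_i/\gamma_i\leqslant\|B_i\|_F^2$. Therefore
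$$\|B_i+\Delta_i\|_F^2=\|B_i\|_F^2+\frac{4\zeta_i\,g_i^TB_ig_i}{\rho_i\gamma_i}+\|\Delta_i\|_F^2\leqslant\Big(1+\frac{4\zeta_i^+}{1-c_2}+C\|s_i\|^2\Big)\|B_i\|_F^2.$$
So the Frobenius norm satisfies (2.2) with $b_i=2\zeta_i^+/(1-c_2)+C\|s_i\|^2$, and the second term is summable. ∎

**Theorem 2.1.** *Under Assumption 1.1, $x_k$ converges to $x^*$ if*
$$\sum_{k=1}^\infty\exp\Big(-\frac2{1-c_2}\sum_{i=1}^k\xi_i^+\Big)=\infty,\tag{2.5}$$
*and in particular if $\sum_{i\leqslant k}\xi_i^+\leqslant\frac12(1-c_2)\log k+O(1)$. The same is true with $\zeta_i$ in place of $\xi_i$.*

*Proof.* If the run fails, (2.4) bounds the $k$th term of the series by $C/T_{k+1}$. The series then converges by (2.1). ∎

We turn to the trace condition. A positive lower bound on $\alpha_k$ would give $\sum\gamma_k<\infty$. The following substitute holds with no such bound. Its proof uses a log-determinant potential, in the spirit of Byrd and Nocedal [1].

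**Lemma 2.3.** $\sum_{i=1}^k\gamma_i=o(\log k)$.

*Proof.* The inverse form of (1.1) is
$$H_{i+1}=\hat H_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad\hat H_i=H_i-\frac{H_iy_iy_i^TH_i}{y_i^TH_iy_i}\succeq0.$$
As in Lemma 2.2 of ref. [10], the relation $\hat H_iy_i=0$ yields
$$\gamma_{i+1}=\gamma_i-w_i+\frac{(1-\rho_i)^2}{\rho_i}\alpha_i\gamma_i,\qquad w_i=\frac{\rho_i^2\gamma_i^2}{y_i^TH_iy_i}.\tag{2.6}$$
Thus $\sum w_i<\infty$ by (1.4).

Put $q_i=y_i^TH_iy_i/\|y_i\|^2$, and call $i$ *regular* if $q_i\leqslant3(1+1/c_3)$. For regular $i$,
$$\gamma_i=\sqrt{w_iq_i}\,\|y_i\|/\rho_i\leqslant C(w_i+\|y_i\|^2).$$
Hence $\gamma_i$ is summable over the regular indices.

Next let $\Psi_i=\log\det(I+H_i)$. By (1.5), $0\leqslant\Psi_i\leqslant C\log(i+1)$. The determinant formula for rank-one changes gives
$$\frac{\det(I+\hat H_i)}{\det(I+H_i)}=\frac{y_i^TH_i(I+H_i)^{-1}y_i}{y_i^TH_iy_i}\leqslant\frac1{q_i},\qquad\frac{\det(I+H_{i+1})}{\det(I+\hat H_i)}\leqslant1+\frac1{c_3}.$$
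So $\Psi_{i+1}\leqslant\Psi_i-1$ whenever $i$ is not regular. Consequently, if none of $l+1,\dots,i$ is regular, then
$$i-l\leqslant\Psi_{l+1}\leqslant C\log(l+1).\tag{2.7}$$

Let $l(i)$ be the largest regular index not exceeding $i$, or $1$ if there is none. By (2.6),
$$\gamma_i\leqslant\gamma_{l(i)}+C\sum_{l=l(i)}^{i-1}\alpha_l\gamma_l\leqslant\sum_{l=l(i)}^i\beta_l.$$
Here $\beta_l=C\alpha_l\gamma_l+\gamma_l$ if $l$ is regular or $l=1$, and $\beta_l=C\alpha_l\gamma_l$ otherwise. By (2.7), each $\beta_l$ occurs for at most $C\log(l+1)$ values of $i$. Therefore
$$\sum_{i=1}^k\gamma_i\leqslant C\sum_{l=1}^k\beta_l\log(l+1).$$
The right side is $o(\log k)$, because $\sum\beta_l<\infty$. ∎

**Theorem 2.2.** *Let Assumption 1.1 hold, and let $\eta_k\in(0,1)$ be a nonincreasing sequence with*
$$\sum_{k=1}^\infty\frac{(\log\eta_k)^2}{k^2}=\infty.\tag{2.8}$$
*If $\tau_{k+1}\geqslant(1-\eta_k)\tau_k$ for all large $k$, then $x_k$ converges to $x^*$.*

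*Proof.* Suppose that the run fails. If $i$ is large and $\eta_i\tau_i\leqslant1$, then $\tau_{i+1}-\tau_i\geqslant-1$, and (1.7) gives
$$\|g_{i+1}\|^2-\|g_i\|^2\geqslant2g_i^Ty_i\geqslant-C\gamma_i(1+\alpha_i).$$
If this holds for $j\leqslant i<k$, the decreases of $\|g_i\|^2$ in these steps add up to at most $C(1+\sum_{i\leqslant k}\gamma_i)$. The gradient norms are bounded, so the increases obey a bound of the same form. They are also bounded away from zero, so the same is true of $\sum_{i=j}^{k-1}\xi_i^+$. By (2.4) and Lemma 2.3, there is therefore a $j_0\geqslant2$ such that
$$T_k\leqslant T_jk^{1/4}\quad\text{whenever }j_0\leqslant j\leqslant k\text{ and }\eta_i\tau_i\leqslant1\text{ for }j\leqslant i<k.\tag{2.9}$$
By (2.1) we may also assume that $T_k>k$ for $k\geqslant j_0$.

Hardy's inequality [5] states that $\sum_j(j^{-1}\sum_{i\leqslant j}t_i)^2\leqslant4\sum_it_i^2$ for $t_i\geqslant0$. It gives $\sum(L_j/j)^2<\infty$, and hence $\sum(\log T_j)^2/j^2<\infty$ by (2.3). Comparing this with (2.8), we find $j\geqslant j_0$ with $T_j\leqslant\eta_j^{-1/4}$.

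Let $N=\lfloor1/\eta_j\rfloor$. Since $T_j>j$, we have $N\geqslant j$. Induction on $k$, using (2.9), shows that for $j\leqslant k\leqslant N$
$$T_k\leqslant\eta_j^{-1/4}k^{1/4}\leqslant\eta_j^{-1/2},\qquad\eta_k\tau_k\leqslant\eta_j^{1/2}\leqslant1.$$
Thus $N<T_N\leqslant\sqrt{N+1}$, which is impossible for $N\geqslant2$. ∎

In particular, nondecreasing traces imply convergence without any extra assumption on the step lengths.

For the length of the path, (2.1) and (2.3) only show that failure requires $L_k\geqslant(\log k)/C$ for large $k$. To remove the constant, we study the continuous limit of (1.6). The next lemma describes all solutions of the limiting equations.

**Lemma 2.4.** *On an interval $[0,S]$, let $x(t)$ be a Lipschitz curve, $M(t)$ a Lipschitz family of positive semidefinite matrices, and $p(t)$ a bounded measurable vector function. Write $g=\nabla f(x(t))$ and $G=\nabla^2f(x(t))$. Suppose that $f(x(t))$ is a constant greater than $f(x^*)$, and that almost everywhere*
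$$M'=gp^TG+Gpg^T,\qquad Mx'=Mp=0,\qquad p=0\ \text{ if }g\notin\operatorname{range}M.\tag{2.10}$$
*Then $M(t)=E+\mu\,g(t)g(t)^T$ for a constant matrix $E\succeq0$ and a constant $\mu\geqslant0$.*

*Proof.* We begin with an observation. Let $E$ be a constant symmetric matrix with $Ex'=0$ almost everywhere on an interval. On the closure of that interval, $x(t)$ stays in one translate of $\ker E$. The relation $g(t)\in\operatorname{range}E$ says that $x(t)$ minimizes $f$ on this affine space. Since $f(x(t))$ is constant, the relation holds either everywhere or nowhere on the closed interval.

The set on which $\operatorname{rank}M(t)$ takes its largest value is open in $[0,S]$. Let $U$ be one of its components. On $U$ the pseudoinverse $M^\dagger$ is locally Lipschitz.

Suppose first that $g\notin\operatorname{range}M$ at some point of $U$. Such points form an open set; let $V$ be one of its components. By (2.10), $M$ equals a constant $E$ on $\overline V$, and $Ex'=0$ there. Thus the rank is maximal on $\overline V$, and by the observation $g\notin\operatorname{range}M$ on $\overline V$. Hence $V$ is both open and closed, so $V=[0,S]$. The lemma holds with $\mu=0$.

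Otherwise $g=Mw$ on $U$, where $w=M^\dagger g$. Put $\gamma=g^Tw=w^TMw>0$. Differentiating $g=Mw$ gives, almost everywhere,
$$G(x'-\gamma p)=(p^TGw)g+Mw'\in\operatorname{range}M.$$
But $x'-\gamma p\in\ker M$ and $G$ is positive definite, so $x'=\gamma p$. It follows that
$$\gamma'=2w^Tg'-w^TM'w=2w^TG(x'-\gamma p)=0,\qquad M'=(gg^T)'/\gamma.$$
Therefore $\gamma$ and $E=M-gg^T/\gamma$ are constant on $U$, and $E\succeq0$ by the Cauchy–Schwarz inequality.

Since $Ew=0$ and $g^Tw>0$, we have $g\notin\operatorname{range}E$ on $U$. Also $Ex'=0$, because $Mx'=0$ and $g^Tx'=w^TMx'=0$. By the observation, $g\notin\operatorname{range}E$ on $\overline U$. Hence $\operatorname{rank}M=\operatorname{rank}E+1$ throughout $\overline U$. So $U$ is closed, $U=[0,S]$, and the lemma holds with $\mu=1/\gamma$. ∎

**Lemma 2.5.** *If the run fails, then $L_k\to\infty$ and $\log T_k=o(L_k)$.*

*Proof.* The first assertion follows from (2.1) and (2.3). Let $K\geqslant1$ be the ratio of the largest to the smallest value of $\|\nabla f\|^2$ on the compact set $\{x:f(x)=f_\infty\}$. Fix $S>1$. We claim that for all large $j$,
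$$\tau_k\leqslant2KT_j\quad\text{whenever }k\geqslant j\text{ and }\sum_{i=j}^{k-1}\|s_i\|\leqslant S.\tag{2.11}$$

Suppose that (2.11) is false for infinitely many $j$. In the following argument $C$ may depend on $S$. For each such $j$ put $t_i=\sum_{l=j}^{i-1}\|s_l\|$ for $i\geqslant j$. By (2.3), $T_i\leqslant CT_j$ when $t_i\leqslant S$. Therefore (2.1) implies
$$\frac1{T_j}\sum_{i\geqslant j,\ t_i\leqslant S}(1+\alpha_i)\longrightarrow0\qquad(j\to\infty).\tag{2.12}$$
For $t\in[t_i,t_{i+1})\cap[0,S]$ define
$$x^j(t)=x_i+(t-t_i)\frac{s_i}{\|s_i\|},\qquad M^j(t)=\frac{B_i}{T_j},\qquad p^j(t)=\frac1{\rho_i\gamma_iT_j}\,\frac{s_i}{\|s_i\|}.$$
By (1.8), $\|p^j(t)\|\leqslant C$.

Let $g^j$ and $G^j$ be the gradient and the Hessian of $f$ at $x^j(t)$. The steps tend to zero, and the Hessian is uniformly continuous on the initial level set. Thus $g_i=g^j(t)+o(1)$ and $y_i=G^j(t)s_i+o(\|s_i\|)$ on $[t_i,t_{i+1})$, uniformly as $j\to\infty$. Summing (1.6), and using (2.12) for the terms $R_i$, we obtain
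$$M^j(t)=M^j(0)+\int_0^t\big[g^j(p^j)^TG^j+G^jp^j(g^j)^T\big]+o(1)\tag{2.13}$$
uniformly on $[0,S]$.

Pass to a subsequence along which $M^j(0)$ converges, $x^j\to x$ uniformly, and $(x^j)'\to x'$ and $p^j\to p$ weakly-$*$ in $L^\infty$. The integrals in (2.13) converge pointwise and have a common Lipschitz constant. So $M^j$ converges uniformly to a Lipschitz function $M\succeq0$ that satisfies the first equation of (2.10). Moreover $f(x(t))=f_\infty$ for all $t$.

From $B_is_i=-\alpha_ig_i$ and (2.12) we get $\int_0^S\|M^j(x^j)'\|\to0$. As $p^j$ is a bounded scalar multiple of $(x^j)'$, also $\int_0^S\|M^jp^j\|\to0$. Hence $Mx'=Mp=0$ almost everywhere.

For fixed $z$, (1.8) gives $(1-c_2)(g_i^Tz)^2\|p^j(t)\|\leqslant z^TM^j(t)z$. Passing to the weak-$*$ limit yields
$$(1-c_2)(g^Tz)^2\|p\|\leqslant z^TMz$$
almost everywhere. By using a countable dense set of vectors $z$, we can take the exceptional set to be independent of $z$. If $g\notin\operatorname{range}M$, some $z\in\ker M$ has $g^Tz\neq0$, and so $p=0$.

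Thus Lemma 2.4 applies, and
$$\operatorname{tr}M(t)=\operatorname{tr}E+\mu\|g(t)\|^2\leqslant K\operatorname{tr}M(0)\leqslant K.$$
This contradicts uniform convergence, since $\sup_t\operatorname{tr}M^j(t)>2K$ for each of our indices $j$. So (2.11) holds.

Eventually $\|s_i\|\leqslant1$, so the tail of the path can be cut into blocks of steps with lengths in $[S-1,S]$. By (2.11), $T_k$ grows by a factor of at most $2K$ on each block. Therefore
$$\limsup_{k\to\infty}\frac{\log T_k}{L_k}\leqslant\frac{\log(2K)}{S-1}.$$
Since $K$ does not depend on $S$, letting $S\to\infty$ completes the proof. ∎

**Theorem 2.3.** *Under Assumption 1.1, $x_k$ converges to $x^*$ if*
$$\liminf_{k\to\infty}\frac1{\log k}\sum_{i=1}^k\|s_i\|<\infty.$$
*In particular, $\|s_k\|=O(1/k)$ implies convergence.*

*Proof.* If the run fails, Lemmas 2.1 and 2.5 give $\log k\leqslant\log T_k=o(L_k)$ for large $k$. ∎

## 3 Counterexamples

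In this section $n\geqslant2$ and $0<c_1\leqslant c_2<1$ are fixed, with $c_1\leqslant1/2$. By a *counterexample* we mean a failing run of Algorithm 1.1 in which $f\in C^2(\mathbb R^n)$ satisfies $\frac12I\preceq\nabla^2f\preceq\frac32I$ everywhere, and every step satisfies the strong Wolfe conditions and $\alpha_k\geqslant1/2$.

We use the framework of Liu et al. [6]. The iterates spiral towards a circle, the gradients are radial and are rescaled at every second iterate, and $f$ is obtained by adding corrections with disjoint supports to $\frac12\|x\|^2$. The separation of iterates by either angle or radius also comes from ref. [6], and our $m_k$ is essentially the reciprocal of the quantity $Q_{k+1}$ used there.

The new ingredient is the choice of the two steps in a cycle. The first step makes almost the whole turn and can use almost all of the freedom in the curvature condition. The second continues nearly straight and ends close to the minimizer on its line. The size of the steps and the growth of $B_k$ can then be prescribed separately.

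We first compute one iteration in the plane for prescribed gradients $g_k=a_kx_k$, $a_k>0$.

**Lemma 3.1.** *Let $e_{k-1},\nu_{k-1}$ be an orthonormal basis of $\mathbb R^2$, and suppose that*
$$\begin{aligned}x_k&=p_{k-1}(\nu_{k-1}-v_{k-1}e_{k-1}),\\ B_k&=m_{k-1}\nu_{k-1}\nu_{k-1}^T+h_{k-1}(e_{k-1}+\varepsilon_{k-1}\nu_{k-1})(e_{k-1}+\varepsilon_{k-1}\nu_{k-1})^T,\end{aligned}\tag{3.1}$$
*where $p_{k-1}$, $m_{k-1}$, $h_{k-1}$ and $1+\varepsilon_{k-1}v_{k-1}$ are positive. Define $\theta_k\in(0,\pi)$ and a rotated basis by*
$$\cot\theta_k=\varepsilon_{k-1}+\frac{m_{k-1}v_{k-1}}{h_{k-1}(1+\varepsilon_{k-1}v_{k-1})},\tag{3.2}$$
$$e_k=\cos\theta_k\,e_{k-1}-\sin\theta_k\,\nu_{k-1},\qquad\nu_k=\sin\theta_k\,e_{k-1}+\cos\theta_k\,\nu_{k-1}.$$
*Then*
$$d_k=\frac{a_kp_{k-1}(1+\varepsilon_{k-1}v_{k-1})}{m_{k-1}\sin\theta_k}\,e_k.\tag{3.3}$$
*If $\theta_k+\arctan v_{k-1}<\pi/2$, then $x_k=p_k(\nu_k-u_ke_k)$, where*
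$$p_k=p_{k-1}(\cos\theta_k-v_{k-1}\sin\theta_k)>0,\qquad u_k=\tan(\theta_k+\arctan v_{k-1}).\tag{3.4}$$
*If further $v_k<u_k$ and $a_{k+1}v_k<a_ku_k$, the step $s_k=p_k(u_k-v_k)e_k$ leads to (3.1) with $k+1$ in place of $k$, where*
$$h_k=\frac{a_ku_k-a_{k+1}v_k}{u_k-v_k},\qquad\varepsilon_k=\frac{a_{k+1}-a_k}{a_ku_k-a_{k+1}v_k}.\tag{3.5}$$
*When $h_{k-1}\leqslant2$ and $|\varepsilon_{k-1}|,|\varepsilon_k|\leqslant1$, we also have*
$$0\leqslant m_k-m_{k-1}(\cos\theta_k+\varepsilon_k\sin\theta_k)^2\leqslant8.\tag{3.6}$$

*Proof.* Omit the subscript $k-1$. Multiplication by $B_k$ confirms that
$$H_k=\frac{ee^T}{h}+\frac{(\nu-\varepsilon e)(\nu-\varepsilon e)^T}{m}.$$
Hence $d_k=a_kp\,[\,ve/h-(1+\varepsilon v)(\nu-\varepsilon e)/m\,]$, which is (3.3). Expressing $x_k$ in the new basis gives (3.4).

Next, $x_{k+1}=p_k(\nu_k-v_ke_k)$, so
$$y_k=a_{k+1}x_{k+1}-a_kx_k=\|s_k\|h_k(e_k+\varepsilon_k\nu_k).$$
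Thus $I-s_ky_k^T/s_k^Ty_k=z\nu_k^T$ with $z=\nu_k-\varepsilon_ke_k$. By (1.1), $B_{k+1}$ has the stated form, with
$$m_k=z^TB_kz=m(\cos\theta_k+\varepsilon_k\sin\theta_k)^2+h\,[(e+\varepsilon\nu)^Tz]^2.$$
This implies (3.6). ∎

**Lemma 3.2.** *Let $0<\sigma<c_2$ and $0<\kappa<2/(1-\sigma)$. Let $r_j$ and $\delta_j$ be positive sequences, put $D_j=\exp(\kappa\sum_{i<j}\delta_i)$, and assume that*
$$r_{j+1}\leqslant r_j,\qquad1\leqslant jr_j\leqslant(j+1)r_{j+1},\qquad\sum r_j^2<\infty,\tag{3.7}$$
$$r_j^2/\delta_j\to0,\qquad\delta_j/r_j\to0,\qquad r_j^2D_j\to\infty.\tag{3.8}$$
*Then for every sufficiently large $J$ there is a counterexample, with iterations numbered from $k=2J$, such that for all $j\geqslant J$ and $k\in\{2j,2j+1\}$*
$$\|s_k\|\leqslant r_j,\qquad\tau_{k+1}\geqslant\Big(1-\frac1{r_jD_j}\Big)\tau_k,\tag{3.9}$$
$$\xi_{2j}\leqslant\delta_j,\qquad\xi_{2j+1}<0,\qquad\zeta_{2j}\leqslant\delta_j+r_j^2,\qquad\zeta_{2j+1}\leqslant r_j^2.\tag{3.10}$$

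*Proof.* It suffices to treat $n=2$. For larger $n$ we add to $f$ half the sum of the squares of the new variables, start these variables at zero, and extend the initial matrix by an identity block. This adds $n-2$ to each trace and preserves all the assertions.

(i) *The iterates.* We call steps $2j$ and $2j+1$ cycle $j$, and apply Lemma 3.1 with
$$a_{2j}=1,\qquad a_{2j+1}=1+\delta_j,\qquad v_{2j}=\sigma r_j,\qquad v_{2j+1}=\frac1{m_{2j}r_{j+1}}.$$
We show by induction that the construction is well defined, and that at the start of cycle $j$
$$m_{2j-1}\geqslant D_j,\quad|\varepsilon_{2j-1}|\leqslant1,\quad|h_{2j-1}-1|\leqslant r_j,\quad|m_{2j-1}v_{2j-1}r_j-1|\leqslant r_j.\tag{3.11}$$
For $j=J$, define $x_{2J}$ and $B_{2J}$ by (3.1), with any orthonormal basis and with $p=h=1$, $\varepsilon=0$, $m=D_J$, $v=1/(D_Jr_J)$. Then (3.11) holds.

Assume (3.11), and write $r=r_j$, $\delta=\delta_j$, $m=m_{2j-1}$. The symbols $O$, $o$ and $\sim$ below refer to $j\to\infty$. They are uniform over all data satisfying (3.11), and so do not depend on $J$. By (3.7), (3.8) and (3.11),
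$$r_{j+1}\sim r,\qquad1/m=o(r^2),\qquad r^2=o(\delta),\qquad\delta=o(r).$$

In the first step, $v_{2j-1}\sim1/(mr)=o(r)$. So (3.2), (3.4) and (3.5) give
$$\theta_{2j}\sim r,\qquad u_{2j}\sim r,\qquad h_{2j}=1+O(\delta),\qquad\varepsilon_{2j}\sim\frac{\delta}{(1-\sigma)r}=o(1).$$
Then (3.6) yields
$$m_{2j}=m\Big(1+\frac{2\delta}{1-\sigma}+o(\delta)\Big).\tag{3.12}$$

In the second step, (3.2) gives $\theta_{2j+1}\sim1/(\sigma mr)=o(r)$. Hence
$$u_{2j+1}\sim\sigma r,\qquad v_{2j+1}=o(r),\qquad h_{2j+1}=1+O(\delta),\qquad\varepsilon_{2j+1}\sim-\frac\delta{\sigma r}=o(1).$$
The number $\theta_{2j+1}^2+|\varepsilon_{2j+1}|\theta_{2j+1}$ is both $o(\delta)$ and $o(1/(mr))$. Thus (3.6) gives
$$m_{2j+1}=m_{2j}(1+o(\delta)),\qquad m_{2j+1}\geqslant m_{2j}-o(1/r).\tag{3.13}$$

If $J$ is large, these estimates verify the hypotheses of Lemma 3.1 in both steps. They also give $m_{2j+1}\geqslant m\exp(\kappa\delta)\geqslant D_{j+1}$ and $m_{2j+1}v_{2j+1}r_{j+1}=1+o(\delta)$. Since $\delta=o(r_{j+1})$, all of (3.11) holds for $j+1$.

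By (3.4), $p_k$ decreases by a factor $1-O(r_j^2)$ in each step of cycle $j$. As $\sum r_j^2<\infty$, for large $J$ we have $1/2\leqslant p_k\leqslant1$ and $1/2\leqslant\|x_k\|\leqslant2$ for all $k$. In particular $\|g_k\|\geqslant1/2$. Moreover
$$u_{2j}-v_{2j}\sim(1-\sigma)r,\qquad u_{2j+1}-v_{2j+1}\sim\sigma r,\tag{3.14}$$
so $\|s_k\|\leqslant r_j$. By (3.3), $\alpha_{2j}\sim(1-\sigma)mr^2\to\infty$ and $\alpha_{2j+1}\sim1$. Thus $\alpha_k\geqslant1/2$.

(ii) *Separation.* Let $c=\frac12\min\{\sigma,1-\sigma\}$. A step $k$ of cycle $j$ advances the polar angle of the iterate, always in the same direction, by $\arctan u_k-\arctan v_k$. By (3.14) this angle lies in $[cr_j,r_j]$, and
$$\|x_k\|^2-\|x_{k+1}\|^2=p_k^2(u_k^2-v_k^2)\geqslant c^2r_j^2/4.\tag{3.15}$$
Put $N=\lfloor1/r_j\rfloor$, so that $1/(2r_j)\leqslant N\leqslant j$. The steps $k,\dots,k+N-1$ belong to cycles $i\in[j,2j]$, for which $r_j/2\leqslant r_i\leqslant r_j$ by (3.7).

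If $k<l\leqslant k+N$, the angle between $x_k$ and $x_l$ lies in $[cr_j,1]$, so $\|x_k-x_l\|\geqslant cr_j/4$. If $l>k+N$, then (3.15) gives $\|x_k\|^2-\|x_l\|^2\geqslant c^2r_j/32$, so $\|x_k-x_l\|\geqslant c^2r_j/128$. With $\ell_j=c^2r_j/384$, we conclude that
$$\|x_k-x_l\|\geqslant3\ell_j\qquad\text{for }k\in\{2j,2j+1\},\ l\neq k.\tag{3.16}$$
The case $l<k$ follows by interchanging the indices, because $r_j$ is nonincreasing.

(iii) *The function.* Fix a smooth function $\chi$ that equals one near the origin and vanishes outside the unit disc. Let
$$\psi_j(x)=\delta_j\,\chi\Big(\frac{x-x_{2j+1}}{\ell_j}\Big)\big[x_{2j+1}^T(x-x_{2j+1})+r_j^2\big],\qquad f(x)=\frac12\|x\|^2+\sum_{j\geqslant J}\psi_j(x).$$
By (3.16) the supports of the $\psi_j$ are disjoint, and the support of $\psi_j$ contains no iterate other than $x_{2j+1}$. The function $\psi_j$ and its first two derivatives are bounded by a constant times $\delta_j/r_j$, where the constant depends only on $\sigma$ and $\chi$.

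Since $\delta_j/r_j\to0$ and the supports are disjoint, the series converges uniformly together with its first two derivatives. Hence $f\in C^2$, and $\|\nabla^2f-I\|\leqslant1/2$ for large $J$. Furthermore,
$$\nabla f(x_k)=a_kx_k,\qquad f(x_{2j})=\tfrac12\|x_{2j}\|^2,\qquad f(x_{2j+1})=\tfrac12\|x_{2j+1}\|^2+\delta_jr_j^2.$$
So the sequence in (i) is a failing DFP run for $f$.

(iv) *The line search conditions.* We have
$$-s_k^Tg_k=a_kp_k^2u_k(u_k-v_k),\qquad\frac{s_k^Tg_{k+1}}{s_k^Tg_k}=\frac{a_{k+1}v_k}{a_ku_k}>0.$$
The last ratio is $\sigma+o(1)$ for $k=2j$ and $o(1)$ for $k=2j+1$. Thus the strong curvature condition holds.

For $k=2j$, the quotient of $f(x_k)-f(x_{k+1})$ by $-s_k^Tg_k$ is $(1+\sigma)/2+o(1)>1/2$. For $k=2j+1$ we have $p_k^2u_k(u_k-v_k)\leqslant r^2$, and so
$$f(x_k)-f(x_{k+1})=\tfrac12p_k^2(u_k^2-v_k^2)+\delta r^2\geqslant\tfrac12(1+\delta)p_k^2u_k(u_k-v_k)=-\tfrac12s_k^Tg_k.$$
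Since $c_1\leqslant1/2$, the decrease condition holds too.

(v) *The remaining estimates.* Let $k$ be a step of cycle $j$. The second term of $B_k$ in (3.1) is positive semidefinite with trace at most $4$. By (3.12) and (3.13), $\tau_k\geqslant m_{k-1}\geqslant D_j$ and
$$\tau_{k+1}-\tau_k\geqslant-4-o(1/r)\geqslant-1/r.$$
This completes (3.9). The bounds on $\xi_k$ hold because $\|x_k\|$ is decreasing.

Finally, $\nu_{k-1}^Tg_k=a_kp_{k-1}$. As $\nu_{k-1}^Ts_k<0$, we also have $\nu_{k-1}^Ty_k\leqslant(a_{k+1}-a_k)p_{k-1}$. Therefore
$$y_k^TB_kg_k\leqslant m_{k-1}a_kp_{k-1}^2(a_{k+1}-a_k)^++O(1),\qquad g_k^TB_kg_k\geqslant m_{k-1}a_k^2p_{k-1}^2.$$
Thus $\zeta_k\leqslant(a_{k+1}-a_k)^++o(r^2)$, which completes (3.10). ∎

From now on we renumber these runs so that they start at $k=1$. Step $k$ then belongs to the cycle
$$j=J+\lfloor(k-1)/2\rfloor\geqslant k/2.\tag{3.17}$$
Three choices of $r_j$ and $\delta_j$ give the converses to the three theorems of sec. 2.

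**Theorem 3.1.** *Let $n\geqslant2$ and $c_1\leqslant1/2$. For every $a>(1-c_2)/2$ there is a counterexample in which*
$$\sum_{i=1}^k\xi_i^+\leqslant a\log k\quad\text{and}\quad\sum_{i=1}^k\zeta_i^+\leqslant a\log k$$
*for all large $k$, and $\|g_{k+1}\|\leqslant(1+2a/k)\|g_k\|$ for all $k$.*

*Proof.* Take $b$ with $(1-c_2)/2<b<a$. Choose $\sigma<c_2$ and $\kappa<2/(1-\sigma)$ so that $\kappa b>1$, and then $q$ with $1/2<q<\min\{1,\kappa b/2\}$. Let $r_j=j^{-q}$ and $\delta_j=b/j$. Then $D_j\geqslant j^{\kappa b}$, so (3.7) and (3.8) hold. By (3.10) and (3.17), both sums are at most $b\log k+O(1)$, and $\xi_k\leqslant2b/k$. ∎

**Theorem 3.2.** *Let $n\geqslant2$ and $c_1\leqslant1/2$. If $\eta_k\in(0,1)$ is nonincreasing and $\sum(\log\eta_k)^2/k^2<\infty$, there is a counterexample in which $\tau_{k+1}\geqslant(1-\eta_k)\tau_k$ for all $k$.*

*Proof.* The sequence $\phi_j=\log(8j^3/\eta_{4j})$ is increasing, exceeds one, and satisfies $\sum\phi_j^2/j^2<\infty$. Choose a nondecreasing sequence $w_j\geqslant1$ with $w_j\to\infty$ such that $b_j=w_j\phi_j$ still satisfies $\sum b_j^2/j^2<\infty$. Take $\sigma=c_2/2$, $\kappa=2$ and
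$$r_j=\sum_{i=j}^\infty\frac{b_i}{i(i+1)},\qquad\delta_j=\frac{\phi_j}j+r_j^{3/2}.$$

The dual form of Hardy's inequality [5], $\sum_j(\sum_{i\geqslant j}t_i/i)^2\leqslant4\sum_it_i^2$, shows that $\sum r_j^2<\infty$. Since $b_j$ is nondecreasing, $jr_j\geqslant b_j\geqslant1$, and hence
$$0<r_j-r_{j+1}=\frac{b_j}{j(j+1)}\leqslant\frac{r_{j+1}}j.$$
This proves (3.7).

Next, $r_j^2/\delta_j\leqslant\sqrt{r_j}$ and $\delta_j/r_j\leqslant1/w_j+\sqrt{r_j}$. For large $j$,
$$\log D_j\geqslant2\phi_{\lceil j/2\rceil}\sum_{i=\lceil j/2\rceil}^{j-1}\frac1i\geqslant\phi_{\lceil j/2\rceil}\geqslant\log\frac{j^3}{\eta_{2j}}.$$
Thus (3.8) holds, and $1/(r_jD_j)\leqslant\eta_{2j}$ for $j\geqslant J$ if $J$ is large. By (3.17), $\eta_{2j}\leqslant\eta_k$, so the result follows from (3.9). ∎

For example, relative decreases of the trace bounded by $\exp(-\sqrt k)$ guarantee convergence. Relative decreases bounded by $\exp(-k^\theta)$ with $0<\theta<1/2$ do not.

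**Theorem 3.3.** *Let $n\geqslant2$ and $c_1\leqslant1/2$. For every sequence $\omega_k\to\infty$ there is a counterexample in which, for all large $k$,*
$$\|s_k\|\leqslant\frac{\omega_k}k,\qquad\sum_{i=1}^k\|s_i\|\leqslant\omega_k\log k.$$

*Proof.* Define $w_1=1$ and
$$w_{j+1}=\min\Big\{(1+1/j)^{1/4}w_j,\ \max\big\{1,\inf_{i>j}\omega_i/4\big\}\Big\}.$$
Then $w_j$ is nondecreasing and unbounded, $w_j/j^{1/4}$ is nonincreasing, and $4w_j\leqslant\omega_j$ for large $j$.

Take $\sigma=c_2/2$, $\kappa=2$, $r_j=w_j/j$ and $\delta_j=1/j$. Since $D_j\geqslant j^2$, conditions (3.7) and (3.8) hold. By (3.9) and (3.17), $\|s_k\|\leqslant r_{\lceil k/2\rceil}\leqslant2w_k/k$. Hence $L_k\leqslant2w_k(1+\log k)$, and both bounds follow. ∎

## 4 Discussion

The four conditions of ref. [10] have quite different margins. The two sign conditions tolerate violations of total size $\frac12(1-c_2)\log k$. Monotonicity of the trace needs no accompanying bound on the step lengths, but it tolerates only extremely small relative violations. Finite length can be replaced by logarithmic length with an arbitrary constant, and this is the only place where our convergence proofs use the continuity of the Hessian rather than bounds on it.

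The examples have three restrictions. They assume $c_1\leqslant1/2$. Their initial matrices and Wolfe step lengths are chosen by us, rather than by a particular line search routine. Their Hessians are only asserted to be continuous, and by ref. [6] they cannot be made locally Lipschitz in the plane.

One constant is left undetermined. The threshold for the accumulated increases of $\|g_k\|$ is exact. For the pointwise condition
$$\|g_{k+1}\|\leqslant(1+a/k)\|g_k\|,$$
Theorem 2.1 gives convergence when $a\leqslant(1-c_2)/2$, and Theorem 3.1 gives a counterexample when $a>1-c_2$. So the order $1/k$ is sharp, but we know the critical value of $a$ only within a factor of two.

## References

1 Byrd, R. H., Nocedal, J., A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, 1989, 26: 727.

2 Byrd, R. H., Nocedal, J., Yuan, Y., Global convergence of a class of quasi-Newton methods on convex problems, *SIAM J. Numer. Anal.*, 1987, 24: 1171.

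3 Davidon, W. C., Variable metric method for minimization, *Argonne National Laboratory Report ANL-5990*, 1959.

4 Fletcher, R., Powell, M. J. D., A rapidly convergent descent method for minimization, *The Computer Journal*, 1963, 6: 163.

5 Hardy, G. H., Littlewood, J. E., Pólya, G., *Inequalities*, 2nd ed., Cambridge: Cambridge University Press, 1952, Chapter IX.

6 Liu, B., Wang, Z., Wen, Z., Yuan, Y., Zhang, L., On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

7 Powell, M. J. D., On the convergence of the variable metric algorithm, *J. Inst. Maths. Appl.*, 1971, 7: 21.

8 Powell, M. J. D., Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming, SIAM-AMS Proceedings vol. IX* (eds. Cottle, R. W., Lemke, C. E.), 1976, 53–72.

9 Xu, D., Global convergence analysis of the DFP method (in Chinese), *Mathematica Numerica Sinica*, 1997, 19: 287.

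10 Yuan, Y., Convergence of DFP algorithm, *Science in China, Ser. A*, 1995, 38: 1281.
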